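\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{On the Sample Complexity of End-to-end Training Below the $1/\epsilon$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system built from modules with approximately independent failures can
be shown to fail with probability at most $\epsilon$ using far fewer
than $1/\epsilon$ examples. We prove that if the sensors are
approximately independent, the saving needs no modules. Say that a
black-box system has margin $k$ if it is correct on every recombination
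of the sensor readings in the sample, even when $k-1$ readings are
corrupted. Then $O(\epsilon^{-1/k})$ examples suffice to validate it,
and $\tilde O(d\,\epsilon^{-1/k})$ suffice to train it end-to-end in any
class of VC dimension $d$. The number of sensors enters only
logarithmically. No method, modular or not, improves the exponent $1/k$.
\end{abstract}

\section{Introduction}

A learnt system that acts in the physical world may be allowed a failure
probability $\epsilon$ so small that $1/\epsilon$ real examples cannot
be collected. Shalev-Shwartz and Shashua \cite{SS16} argued that this
regime separates two ways of building such a system. In the semantic
abstraction approach, the designer arranges that a failure requires $T$
meaningful events to occur together. If the events are approximately
independent, one estimates their probabilities separately and
multiplies, so about $\epsilon^{-1/T}$ examples are enough. A network
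trained end-to-end comes with no such events, and they conclude that
even validating it takes $\Omega(1/\epsilon)$ examples. In this
comparison one side has two advantages, a decomposition and an
independence assumption. We ask whether the decomposition is needed.

As an illustration, take a network that decides whether to brake from
several cameras, radars and lidars, and take $m$ recordings in which
braking was required. We can assemble an artificial input from the front
camera of one recording, the radar of a second, the lidar of a third,
and so on. We then let an adversary overwrite some of the readings with
arbitrary values. The \emph{margin} of the network is the least number
of overwritten readings with which some assembled input makes it fail to
brake. The margin depends only on the input-output behavior of the
network. It does not require us to say what a failure of the radar is,
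or to annotate one.

The difficulty of validating very reliable systems is an old subject
\cite{BF93}. Redundancy arguments, and their sensitivity to correlated
failures, are examined in \cite{EL85,GRS21}. Like \cite{SS16}, these
works start from given sub-systems. Recombining the coordinates of
examples is also a known device. The bounds of Guo et al.\ \cite{GHTZ}
and of Holzman, Moran and Shlimovich \cite{HMS26} use it to estimate
probabilities to additive accuracy $\epsilon$, from order $1/\epsilon^2$
examples or more. Mathematically, the closest results to ours are
Talagrand's inequality on control by several points
\cite[Section 3.1]{Tal95} and the $\epsilon$-net theorem
\cite{HW87,BEHW}. We strengthen the tail bound of the first and carry it
over to dependent coordinates. From this we derive a version of the
second with $\epsilon^{-1/k}$ in place of $1/\epsilon$.

The main result is as follows. Suppose that conditioning on earlier
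sensors raises the probability of a reading by a factor of at most $c$.
Then, up to logarithmic factors, $m$ examples guarantee
\[
\prob[\text{failure}] ~\lesssim~ \left(\frac{c\,d}{m}\right)^{\text{margin}}
\]
simultaneously for all systems in any class of VC dimension $d$. We also
give a soft version of this bound, and lower bounds which show that the
margin is the right exponent. Thus the exponential saving of \cite{SS16}
comes from fault tolerance. It is available to end-to-end systems, for
training as well as for validation.

\section{Main Results}

Inputs belong to $X = X_1\times\dots\times X_T$, where $X_t$ is the set
of readings of sensor $t$. The sets $X_t$ are finite but may be
arbitrarily large. Inputs are drawn from an unknown distribution $D$
with marginals $D_t$. We identify a system with its \emph{failure set}
$F\subseteq X$, so its failure probability is $D(F)$. We assume that
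membership in $F$ can be decided for any $x\in X$. In supervised
learning this is achieved by treating each label $y$ separately: $D$ is
the law of the input given $y$, and a predictor $f$ has failure set
$\{x : f(x)\ne y\}$. Sample sizes are then counted per label, and a
bound that holds for every label also bounds the overall error.
Logarithms are natural, $C$ denotes a large enough absolute constant,
and $\dist$ is the Hamming distance over the $T$ sensors.

\begin{definition}[approximately independent sensors]
For $c\ge1$, the distribution $D$ is $c$-approximately independent if,
for all $t$, all $a\in X_t$ and all $x_1,\dots,x_{t-1}$ of positive
probability,
\[
\prob[x_t=a \mid x_1,\dots,x_{t-1}] ~\le~ c\,D_t(a) ~.
\]
\end{definition}

This is the condition of \cite{SS16}, required for every choice of
single-sensor events. It is therefore stronger than theirs, which
concerns one designated choice. The case $c=1$ is independence. The
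condition allows hidden common causes, such as the weather: it holds for
any mixture of product distributions whose weights are at least $1/c$.
If the system sees each sensor through a fixed feature map, we may take
$X_t$ to be the feature space.

\begin{definition}[margin]
A recombination of $S=(x^1,\dots,x^m)$ is a point
$(x^{i_1}_1,\dots,x^{i_T}_T)$ with $i_1,\dots,i_T\in[m]$. In a random
recombination the indices are independent and uniform. The margin
$\mar(S,F)$ is the least distance between a recombination of $S$ and a
point of $F$. It is infinite if $F$ is empty.
\end{definition}

Robustness on the original examples alone would not do. Let $T=2k$, let
the readings be independent bits of mean $p=(2^{T+2}m)^{-1/(k+1)}$, and
let $F$ consist of the all-ones vector. An example is at distance less
than $k$ from $F$ with probability at most $2^Tp^{k+1}=1/(4m)$. So
usually all $m$ examples are at distance at least $k$ from $F$. Yet for
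every fixed $k$, $D(F)=p^{2k}$ decays more slowly than $m^{-2}$.

We begin with validation, where $F$ is fixed before the sample is drawn.
The argument rests on an inequality for a single sensor.

\begin{lemma}\label{lem:one}
If $g_0,\dots,g_n$ are i.i.d.\ with values in $[1/n,1]$, then
$\E[g_0]\cdot\E\left[1/\max_{1\le i\le n}g_i\right]\le1$.
\end{lemma}
\begin{proof}
By independence and symmetry, the left-hand side is the expectation of
$\frac1{n+1}\sum_{j=0}^n g_j/\max_{i\ne j}g_i$. Let $r\in[1,n]$ be the
ratio of the largest of the $n+1$ values to the second largest. One term
of the sum equals $r$, and the others are at most $1/r$. Finally,
$r+n/r\le n+1$ because $(r-1)(r-n)\le0$.
\end{proof}

\begin{theorem}\label{thm:val}
Let $D$ be $c$-approximately independent, $D(F)>0$, and $S\sim D^m$.
\begin{enumerate}
\item[(a)] If $c=1$, then $\E\left[m^{\mar(S,F)}\right]\le 1/D(F)$.
\item[(b)] For every $c$, and all integers $k\ge0$ and $1\le n\le m/(4c)$,
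\[
\prob[\mar(S,F)\ge k] ~\le~ \frac{e}{n^k\,D(F)} + 26\,c\,T\,e^{-n/4} ~.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For part (a) put $n=m$. View $S$ as an $m\times T$ array and reveal it
one column at a time. Write $\E_t$ and $\prob_t$ for conditioning on the
first $t-1$ columns. We construct a point $\xi\in F$ along the way. We
maintain that $(\xi_1,\dots,\xi_t)$ has positive probability under $D$,
and that $M_t=D(F\mid \xi_1,\dots,\xi_t)$ is positive. Initially
$M_0=D(F)$.

At step $t$, let $\pi$ be the law of $x_t$ under $D$ given the prefix
$\xi_1,\dots,\xi_{t-1}$. Put $h(a)=D(F\mid\xi_1,\dots,\xi_{t-1},a)$ if
$\pi(a)>0$, and $h(a)=0$ otherwise. Then $\E_\pi h=M_{t-1}$. Let
$h^*=\max_a h(a)>0$. If $\max_i h(x^i_t)\ge h^*/n$, let $\xi_t$ be an
entry of column $t$ that maximizes $h$. Otherwise let $\xi_t$ be any
reading with $h(\xi_t)=h^*$, and count one overwrite. Let $W_t$ be the
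number of overwrites so far, and let $\Phi_t=n^{W_t}/M_t$. Since
$M_T>0$, we have $\xi\in F$ and $M_T=1$. Hence
\[
\Phi_0=1/D(F) \qquad\text{and}\qquad \Phi_T\ge n^{\mar(S,F)} ~.
\]
With $g=\max\{h/h^*,1/n\}$, both cases of the construction give
\begin{equation}\label{eq:ratio}
\frac{\Phi_t}{\Phi_{t-1}}
=\frac{M_{t-1}}{\max\{\max_i h(x_t^i),\,h^*/n\}}
~\le~ \frac{\E_\pi g}{\max_i g(x^i_t)} ~.
\end{equation}
If $c=1$, then given the past, column $t$ is an i.i.d.\ sample from
$\pi=D_t$. By Lemma~\ref{lem:one}, $\Phi_t$ is a supermartingale, which
proves (a).

In general, given the past, the entries $x_t^i$ are independent with
laws $\nu_i=D(\,\cdot\mid x^i_1,\dots,x^i_{t-1})$, and none of these
need resemble $\pi$. We show that together they dominate it. Call
$a\in X_t$ \emph{light} if $\sum_i\nu_i(a)<mD_t(a)/2$. For fixed $a$
with $D_t(a)>0$, the variables $\nu_i(a)/(cD_t(a))$ are i.i.d., lie in
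$[0,1]$, and have mean $1/c$. By Chernoff's bound, $a$ is light with
probability at most $e^{-m/(8c)}\le e^{-n/2}$. Let $\beta_t$ be $c$
times the $D_t$-mass of the light readings. It is determined by the
first $t-1$ columns, and $\E\beta_t\le ce^{-n/2}$. As $\pi\le cD_t$,
every $A\subseteq X_t$ satisfies
\[
\sum_i\nu_i(A) ~\ge~ \frac m2\,D_t(\{a\in A : a\text{ is not light}\})
~\ge~ 2n\,(\pi(A)-\beta_t)_+ ~.
\]
Put $\gamma_t=e^{-n}+2n\beta_t$. It follows that
\[
\prob_t[\text{column $t$ misses }A]
~\le~ e^{-2n(\pi(A)-\beta_t)_+}
~\le~ e^{-2n\pi(A)}+2n\beta_t
~\le~ (1-\pi(A))^n+\gamma_t ~.
\]
The last step uses $e^{-2u}\le1-u$ for $0\le u\le1/2$, and
$e^{-2nu}\le e^{-n}$ for $u\ge 1/2$. Apply this to the sets
$A_u=\{a: g(a)\ge1/u\}$. With $a_1,\dots,a_n$ i.i.d.\ from $\pi$, we get
\[
\E_t\frac1{\max_i g(x^i_t)}
=1+\int_1^n\prob_t[\text{column $t$ misses }A_u]\,du
~\le~ \E_t\frac1{\max_{i\le n}g(a_i)}+n\gamma_t ~.
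\]
Now \eqref{eq:ratio} and Lemma~\ref{lem:one} yield
$\E_t[\Phi_t/\Phi_{t-1}]\le1+n\gamma_t\le e^{n\gamma_t}$. So
$\Phi_t\exp(-n\sum_{j\le t}\gamma_j)$ is a supermartingale. Writing
$\Gamma=n\sum_{t\le T}\gamma_t$, we obtain
\[
\E\left[n^{\mar(S,F)}e^{-\Gamma}\right]\le\frac1{D(F)}
\qquad\text{and}\qquad
\E\Gamma\le3cTn^2e^{-n/2}\le26\,cT\,e^{-n/4} ~.
\]
If $\mar(S,F)\ge k$, then $\Gamma>1$ or
$n^{\mar(S,F)}e^{-\Gamma}\ge n^k/e$. Applying Markov's inequality to
each of these events proves (b).
\end{proof}

Steering a point into a set by its conditional probabilities is familiar
from proofs of concentration of measure; see \cite{EMM20}. Part (a)
contains the tail bound of \cite[Theorem 3.1.1]{Tal95}. Indeed, if
$\mar(S,F)\ge k$ for every $S$ in a product $A_1\times\dots\times A_m$
of subsets of $X$, then (a) gives $D(F)\le m^{-k}/\prod_iD(A_i)$. We
need the stronger form because the samples that pass a test do not in
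general form a product.

\begin{corollary}\label{cor:val}
Let $D$ be $c$-approximately independent, fix $F$, and let
$n=\lfloor m/(4c)\rfloor\ge2$. With probability at least
$1-\delta-26cTe^{-n/4}$,
\[
D(F) ~\le~ \frac e\delta\; n^{-\mar(S,F)} ~.
\]
If $c=1$, then $D(F)\le m^{-\mar(S,F)}/\delta$ with probability at least
$1-\delta$.
\end{corollary}
\begin{proof}
Assume $D(F)>0$. For the first claim, apply (b) to the least $k$ with
$D(F)>en^{-k}/\delta$. For the second, apply Markov's inequality to (a).
\end{proof}

For instance, with $c=1.1$ and $m=10^7$, a margin of $3$ certifies
$D(F)<3\times10^{-17}$ with confidence $99\%$, whether the system has
ten sensors or a million. The dependence between sensors costs one
factor of $c$ per unit of margin. Comparing $D$ with the product of its
marginals would cost one factor per sensor.

A single failing recombination reduces the margin to zero. For
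independent sensors we can use an average instead. Given $\lambda\ge1$,
define the \emph{soft margin loss}
\[
L_S(F)=\E_x\left[\lambda^{-\dist(x,F)}\right] ~,
\]
where $x$ is a random recombination of $S$, and $L_S(\emptyset)=0$.

\begin{theorem}\label{thm:soft}
Let $D$ be a product distribution, $D(F)>0$, $1\le\lambda<m$, and
$s=\frac{m-\lambda}{m+\lambda}$. Then $\E\left[L_S(F)^{-s}\right]\le1/D(F)$.
\end{theorem}
\begin{proof}
Call $G:X\to(0,\infty)$ regular if changing one coordinate multiplies it
by at most $\lambda$. Let $\hat G$ be its mean over a random
recombination of $S$. We show by induction on $T$ that
$\E[\hat G^{-s}]\le1/\E_D[G^s]$ for every regular $G$. The theorem
follows by taking $G=\lambda^{-\dist(\cdot,F)}$, for which
$\E_D[G^s]\ge D(F)$.

Let $T=1$. Draw one more example $x^0$, and put
$w_j=G(x^j)/\sum_{i=0}^mG(x^i)$. Regularity gives
$w_j\le\lambda/(\lambda+m)=(1-s)/2$. The function
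$\psi(w)=(mw/(1-w))^s$ is concave on $(0,(1-s)/2]$, since $\psi''(w)$
has the sign of $s-1+2w$. By symmetry and Jensen's inequality,
\[
\E_D[G^s]\,\E[\hat G^{-s}]=\E\psi(w_0)
=\E\frac1{m+1}\sum_{j=0}^m\psi(w_j)\le\psi\Big(\frac1{m+1}\Big)=1 ~.
\]
For $T>1$ we tensorize as in proofs of reverse hypercontractivity
\cite{MOS13}. For a positive function $u$ of the last $T-1$ coordinates,
write $\|u\|_s=(\E_D u^s)^{1/s}$. The functions
$\bar G=\frac1m\sum_iG(x^i_1,\cdot)$ and $g(a)=\|G(a,\cdot)\|_s$ are
regular. The induction hypothesis and the reverse Minkowski inequality,
valid for $0<s<1$, give
\[
\E[\hat G^{-s}\mid\text{column }1] ~\le~ \|\bar G\|_s^{-s}
~\le~ \Big(\frac1m\sum_i g(x_1^i)\Big)^{-s} ~.
\]
By the case $T=1$, the expectation of the right-hand side is at most
$1/\E_{D_1}[g^s]=1/\E_D[G^s]$.
\end{proof}

Thus $D(F)\le L_S(F)^s/\delta$ with probability at least $1-\delta$. If
$\lambda\le m/(1+2\log(1/\epsilon))$, then
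$1/s\le1+1/\log(1/\epsilon)$, so $L_S(F)\le\epsilon/e$ implies
$L_S(F)^s\le\epsilon$. Suppose that $F$ happens to be a conjunction of
$T$ single-sensor events with empirical frequencies $\hat p_t$. Then
$L_S(F)=\prod_t(\hat p_t+(1-\hat p_t)/\lambda)$, and we recover a
product bound like that of \cite{SS16} without being told the events.

We turn to training, where $F$ is chosen from a class $\cG$ after seeing
the sample. The usual double-sample argument would count the traces of
$\cG$ on $(2m)^T$ recombinations, and so pay for every sensor. The next
lemma avoids this by coupling the sample with ordinary i.i.d.\ points
inside the failure set. It uses three published facts. Call
$v:2^X\to[0,\infty)$ a \emph{rank function} if it is monotone and
submodular and $v(\emptyset)=0$. Let $P(v)$ be the set of nonnegative
measures $\mu$ on $X$ with $\mu(A)\le v(A)$ for all $A$.
\begin{enumerate}
\item[(F1)] Rank functions satisfy $P(u+v)=P(u)+P(v)$. For every
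nonnegative measure $Q$, the largest total mass of a measure
$\mu\in P(v)$ with $\mu\le Q$ is $\min_A\,[v(A)+Q(X\setminus A)]$
(Edmonds \cite{Edm70}; see \cite[Chapter 44]{Sch03}).
\item[(F2)] A family of VC dimension at most $d$ whose distinct members
satisfy $D(F\triangle F')>\eta$ has at most $e(d+1)(2e/\eta)^d$ members
\cite{Hau95}.
\item[(F3)] With probability at least $1-\delta$, a sample of at least
$C(d+\log(2/\delta))$ i.i.d.\ points estimates the probabilities of all
sets in a class of VC dimension at most $d$ to within $1/8$
\cite[Theorem 6.8]{SB14}.
\end{enumerate}

\begin{lemma}\label{lem:unif}
Let $v$ be a random rank function, bounded by $1$ and with finitely many
possible outcomes, such that $\E v(A)\ge3/4$ whenever
$D(A)\ge\epsilon/4$. Let $\cG$ have VC dimension at most $d$, and let
$v_1,\dots,v_N$ be independent copies of $v$, where
$N\ge C(d\log(2/\epsilon)+\log(2/\delta))$. With probability at least
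$1-\delta$, every $F\in\cG$ with $D(F)\ge\epsilon$ satisfies
$\frac1N\sum_jv_j(F)>1/4$.
\end{lemma}
\begin{proof}
Among the sets of $\cG$ of measure at least $\epsilon$, take a maximal
family $\mathcal N$ whose pairwise symmetric differences have measure
more than $\epsilon/8$. Fix $F_0\in\mathcal N$, and call $F\in\cG$
\emph{close} if $D(F\triangle F_0)\le\epsilon/8$. Let $E$ be the event
that some close $F$ has $\frac1N\sum_jv_j(F)\le1/4$. By maximality and
the union bound, it suffices to show that
$\prob[E]\le\delta/|\mathcal N|$.

Let $Q=D(\,\cdot\mid F_0)$. Every $A$ satisfies
$\E v(A)+Q(X\setminus A)\ge3/4$. Indeed, if $Q(A)\ge1/4$ then
$D(A)\ge\epsilon/4$ and the first term suffices, and otherwise the
second does. By (F1) there is $z\in P(\E v)$ with $z\le Q$ and
$z(X)\ge3/4$, and we can write $z=\E\mu_v$ with $\mu_v\in P(v)$. Every
close $F$ has $z(F)\ge3/4-Q(F_0\setminus F)\ge5/8$.

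Given $v_1,\dots,v_N$, draw independent points $Y_j\in X\cup\{\bot\}$,
where $Y_j=x$ with probability $\mu_{v_j}(x)$ and $Y_j=\bot$ with the
remaining probability. Unconditionally the $Y_j$ are i.i.d., and their
law on $X$ is $z$. Let $E'$ be the event that some close $F$ contains
fewer than half of them. By (F2), (F3) and the choice of $N$, we have
$\prob[E']\le\delta/(2|\mathcal N|)$.

Now condition on any $v_1,\dots,v_N$ for which $E$ holds, and fix a set
$F$ witnessing it. The expected fraction of the $Y_j$ that fall in $F$
is at most $\frac1N\sum_jv_j(F)\le1/4$. By Markov's inequality, $E'$ has
conditional probability at least $1/2$. Hence $\prob[E]\le2\prob[E']$.
\end{proof}

Applying the lemma to disjoint blocks of the sample gives our main
theorem.

\begin{theorem}[end-to-end training]\label{thm:main}
Let $\cG$ be any class of failure sets of VC dimension at most $d$, let
$\epsilon,\delta\in(0,1)$, and put
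$K=d\log(2/\epsilon)+\log(2/\delta)$.
\begin{enumerate}
\item[(a)] Let $D$ be $c$-approximately independent, let $k\ge1$ and
$r\ge0$ be integers, and let
\[
m ~\ge~ C\,c\,\big(\epsilon^{-1/k}+\log(2cT)\big)\,(K+r) ~.
\]
With probability at least $1-\delta$ over $S\sim D^m$, every $F\in\cG$
that has margin at least $k$ after discarding at most $r$ examples
satisfies $D(F)<\epsilon$. The discarded examples may depend on $F$.
\item[(b)] Let $D$ be a product distribution and $\lambda\ge1$. Let the
sample consist of $N\ge CK$ blocks $B_1,\dots,B_N$, each of size
$b\ge\lambda(1+2\log(16/\epsilon))$. With probability at least
$1-\delta$, every $F\in\cG$ with
$\frac1N\sum_jL_{B_j}(F)\le\epsilon/200$ satisfies $D(F)<\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $n=\lceil\max\{(32e/\epsilon)^{1/k},\,4\log(208cT)\}\rceil$.
For a block $B$ of $\lceil4cn\rceil$ examples, let $v(A)$ be the
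indicator of $\mar(B,A)<k$. It indicates whether $A$ meets a set
determined by $B$, so it is a rank function. If $D(A)\ge\epsilon/4$,
Theorem~\ref{thm:val}(b) gives $\E v(A)\ge1-1/8-1/8$. The sample
contains $N$ disjoint blocks, where $N\ge4r$ and $N$ is as large as
Lemma~\ref{lem:unif} requires. If $F$ is as in the statement, then
$v_j(F)=0$ for every block with no discarded example. So
$\frac1N\sum_jv_j(F)\le1/4$, and the lemma gives $D(F)<\epsilon$.

(b) Let $\tau=\epsilon/(16e)$ and $v(A)=\min\{1,L_B(A)/\tau\}$. The map
$A\mapsto\max_{\xi\in A}\lambda^{-\dist(x,\xi)}$ is a rank function, and
averaging and truncation preserve this property. With
$s=(b-\lambda)/(b+\lambda)$, the choice of $b$ gives
$\tau^s\le\epsilon/16$. If $D(A)\ge\epsilon/4$, Theorem~\ref{thm:soft}
gives $\prob[L_B(A)\le\tau]\le\tau^s/D(A)\le1/4$, so $\E v(A)\ge3/4$.
The claim follows from Lemma~\ref{lem:unif}, since
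$\epsilon/200<\tau/4$.
\end{proof}

The learning rule suggested by (a) is to return any system in the class
that has margin $k$. It uses end-to-end labels only. It succeeds
whenever some failure set in the class is at distance at least $k$ from
the product of the supports of the $D_t$. In particular, if the class
can express a modular design that tolerates $k-1$ faulty sensors, the
rule attains the exponent $1/k$, although the system it returns need not
be modular. Part (b) assumes no perfect system. The expectation of its
objective is $\E_{x\sim D}[\lambda^{-\dist(x,F)}]$. If this is at most
$\delta\epsilon/200$ for some $F\in\cG$, then by Markov's inequality the
minimizer of the objective has failure probability below $\epsilon$,
with probability at least $1-2\delta$.

For linear predictors, the margin can be enforced by convex programming.
Let each $X_t$ lie in a cube $[-1,1]^{d_t}$, and predict the sign of
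$w_0+\sum_t\langle w_t,x_t\rangle$. Margin $k$ on the examples with
label $y\in\{\pm1\}$ follows from the constraints
\[
y\,w_0+\sum_{t\notin I}\min_i\,y\langle w_t,x^i_t\rangle
-\sum_{t\in I}\|w_t\|_1 ~\ge~ 1 \qquad\text{for all } |I|<k ~.
\]
These are convex, and the most violated one is found by sorting $T$
numbers.

It remains to ask whether a decomposition could do better. A
\emph{procedure} is any rule, possibly randomized, that maps a sample to
a failure set $\hat F$ and a number $U$. It is \emph{$\delta$-sound} if
$\prob[D(\hat F)>U]\le\delta$ for every $c$-approximately independent
$D$. A procedure may evaluate any fixed functions of the input, such as
the failure indicators of sub-modules, so modular arguments are
included. A \emph{fault} $\sigma$ specifies a set of $|\sigma|$ sensors
and a reading for each of them. Let $D_\sigma(F)$ be the probability
that $x\sim D$ falls in $F$ after these readings are written over it.

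\begin{theorem}\label{thm:low}
Let $D$ be $c$-approximately independent and let $\sigma$ be a fault of
size $k\ge1$. With probability at least $1-e\delta$ over $S\sim D^m$
and its own randomness, a $\delta$-sound procedure outputs
$U\ge D_\sigma(\hat F)/(km+1)^k$.
\end{theorem}
\begin{proof}
Let $\eta=1/(km+1)$. Define $D'$ by drawing $x\sim D$ and performing
each of the $k$ overwrites of $\sigma$ independently with probability
$\eta$. Given the first $t-1$ resulting readings, the law of the
original $x_t$ is a mixture of conditional laws under $D$, so it is at
most $cD_t$. Applying the random overwrite to both sides preserves this
inequality. Hence $D'$ is $c$-approximately independent. Every $F$
satisfies $D'(F)\ge\eta^kD_\sigma(F)$, so under $D'$ the event
$U<\eta^kD_\sigma(\hat F)$ has probability at most $\delta$. Finally,
$D'\ge(1-\eta)^kD$ pointwise. The probability of the same event under
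$D$ is therefore at most $(1-\eta)^{-km}\delta\le e\delta$.
\end{proof}

So a system can be certified far below $1/m$ only if it tolerates
faults, however it was designed. Say that a procedure \emph{validates}
$F$ under $D$ at level $\epsilon$ if it is $1/4$-sound, always returns
$\hat F=F$, and under $D$ outputs $U\le\epsilon$ with probability at
least $3/4$. The procedure may be tailored to both $F$ and $D$.

\begin{corollary}\label{cor:exp}
Fix a nonempty $F$ and a $c$-approximately independent $D$ whose support
is a product set at distance $k\ge1$ from $F$. As $\epsilon\to0$, the
least number of examples with which some procedure validates $F$ under
$D$ at level $\epsilon$ is $\Theta(\epsilon^{-1/k})$.
\end{corollary}
\begin{proof}
Under $D$ the margin is always at least $k$, so Corollary~\ref{cor:val}
with $\delta=1/8$ gives the upper bound. Some fault of size $k$ has
$D_\sigma(F)>0$. Since $e/4<3/4$, Theorem~\ref{thm:low} forces
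$\epsilon\ge D_\sigma(F)/(km+1)^k$.
\end{proof}

The constant in this lower bound depends on $F$ and $D$. For independent
sensors we can also describe the sample complexity at each fixed
$\epsilon$, including for imperfect systems, at the price of factors
that depend on the size of the input.

\begin{theorem}\label{thm:inst}
Let $c=1$, $D(F)\le\epsilon/15$, $\Lambda=\sum_t|X_t|$, and
\[
\kappa=\max\Big\{1,\ \max_{|\sigma|\ge1}
\big(D_\sigma(F)/\epsilon\big)^{1/|\sigma|}\Big\} ~.
\]
Validating $F$ under $D$ at level $\epsilon$ requires $(\kappa-1)/T$
examples. One procedure, which knows nothing about $D$, does it with
$C\,T\log(2\Lambda)\,\kappa$ examples.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:low} as in
Corollary~\ref{cor:exp}. For the upper bound, let $\hat D_\sigma$ be the
probability that a random recombination of $S$ falls in $F$ after the
fault $\sigma$. Put $\theta=m/(20T)$ and output
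$U=2\max_\sigma\theta^{-|\sigma|}\hat D_\sigma$, where the empty fault
is included.

We first bound moments. Suppose that
$D_{\sigma'}(F)\le\alpha\rho^{|\sigma'|-|\sigma|}$ for every $\sigma'$
extending $\sigma$, including $\sigma$ itself. We claim that
\begin{equation}\label{eq:mom}
\E\hat D_\sigma^{\,q} ~\le~ \alpha^q\prod_{j=0}^{q-1}(1+j\rho/m)^T ~.
\end{equation}
The left-hand side is the probability that $q$ random recombinations of
the same random sample all fail after $\sigma$. Condition on the indices
and values of the first $j$ of them. Among the columns outside $\sigma$,
the next one reuses an exposed entry in exactly a given set $J$ with
probability at most $(j/m)^{|J|}$. Its other entries are fresh, so it
then fails with probability at most $\alpha\rho^{|J|}$. Summing over $J$
proves \eqref{eq:mom}.

For soundness, take any product distribution $D$ with $D(F)>0$. As in
the theory of spread families \cite{ALWZ}, choose $\sigma$ to maximize
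$\theta^{-|\sigma|}D_\sigma(F)$. Then \eqref{eq:mom} applies with
$\alpha=D_\sigma(F)=\E\hat D_\sigma$ and $\rho=\theta$, and gives
$\E\hat D_\sigma^2\le e^{1/20}\alpha^2$. By Chebyshev's inequality,
$\hat D_\sigma\ge\alpha/2$ with probability at least $3/4$. In that case
$U\ge\theta^{-|\sigma|}\alpha\ge D(F)$.

To see that $U$ is small, put $\epsilon_0=\epsilon/15$, $\rho=15\kappa$
and $q=\lceil\log(8\Lambda)\rceil$. All faults satisfy
$D_\sigma(F)\le\epsilon_0\rho^{|\sigma|}$. The sample size ensures that
$m\ge Tq\rho$ and $\theta\ge e\rho$. By \eqref{eq:mom},
$\E\hat D_\sigma^{\,q}\le(e\epsilon_0\rho^{|\sigma|})^q$, so
$\prob[\hat D_\sigma>e^2\epsilon_0\theta^{|\sigma|}]\le
(8\Lambda)^{-|\sigma|-1}$. There are at most $\Lambda^j$ faults of size
$j$. Hence $U\le2e^2\epsilon_0\le\epsilon$ with probability at least
$6/7$.
\end{proof}

Our last result shows that Theorem~\ref{thm:main}(a) is nearly optimal
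even when no certificate is required. In its construction each sensor
determines the label, so annotating the correct output of each sensor's
module adds no information.

\begin{theorem}\label{thm:trainlow}
For all integers $k\ge1$ and $m\ge q\ge1$, there is a class of binary
predictors on $2k$ sensors, of VC dimension $O(qk\log(2k))$, with the
following property. For every learner that receives $m$ examples of each
label, there is a problem with equally likely labels in which
\begin{enumerate}
\item[(i)] the sensors are independent given the label;
\item[(ii)] a predictor in the class always has margin at least $k$ for
both labels;
\item[(iii)] with probability at least $1/8$, the learner's error is at
least $\frac18\big(\frac{q}{8km}\big)^k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X_t=\Omega\cup\{\star\}$ with $|\Omega|=q+8km$, and let
$p=q/(8km)$. Put $y_t=1$ for $t\le k$ and $y_t=0$ for $t>k$. A problem
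is specified by sets $A_t\subset\Omega$ of size $q$. Given the label
$y\ne y_t$, the reading $x_t$ is uniform on $\Omega\setminus A_t$. Given
$y=y_t$, it is uniform on $A_t$ with probability $p$, and equals $\star$
otherwise. The readings are independent given $y$.

Let sensor $t$ vote for $y_t$ if $x_t\in A_t\cup\{\star\}$, and for the
other label otherwise. The class consists of the majority votes, with
ties broken toward $1$, for all choices of the $A_t$. With the true
sets, all $2k$ votes are correct on every recombination, which gives
(ii). On $n\ge q$ points the class has at most $(en/q)^{2kq}$ traces,
which gives the bound on its VC dimension.

Choose the $A_t$ independently and uniformly, and condition on the
sample. Let $V_t$ be the set of elements of $\Omega$ that sensor $t$ has
not shown, and let $V=\prod_tV_t$. Let $s_t$ be the number of elements
of $A_t$ that it has shown, which the labels determine. It has shown at
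most $m$ of the $8km$ other elements. So for either label $y$, a test
input lies in $V$ with probability at least
$p^k(1-\sum_ts_t/q-1/8)$. The posterior of the sets is invariant under
permutations of each $V_t$. Hence, given that the test input lies in
$V$, it is uniform on $V$ under both labels. Any prediction is wrong for
one of the labels, and $\E\sum_ts_t\le2kmp=q/4$. The expected error
contributed by inputs in $\Omega^{2k}$ is therefore at least
$\frac12\cdot\frac58\,p^k\ge p^k/4$. This contribution never exceeds
$p^k$, so it is at least $p^k/8$ with probability at least $1/8$. The
same then holds for some fixed choice of the $A_t$.
\end{proof}

Consequently, for $d\ge Ck\log(2k)$ and small $\epsilon$, every learner
needs $\Omega\big(d\,\epsilon^{-1/k}/(k^2\log(2k))\big)$ examples in the
worst case, while Theorem~\ref{thm:main} uses
$O(d\,\epsilon^{-1/k}\log(1/\epsilon))$.

In conclusion, with approximately independent sensors, the rate at which
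data buys reliability is set by the number of sensor faults that a
system tolerates. Semantic abstraction is one way to obtain this
tolerance, and end-to-end training with a margin is another. The
independence assumption remains prior knowledge, and our bounds do not
check it. Also, the saving is in real examples only. Computing the
margin of a general network may be expensive, and a modular design may
well make that computation easier.

\end{document}
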